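# On ignoring propensity score selection in causal inference: a counterexample and a repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vansteelandt, Bekaert and Claeskens assert that, under local misspecification, a conservative asymptotic variance for an exposure effect estimator is obtained by ignoring both the selection and the maximum likelihood estimation of the propensity score. This assertion cannot be proved at full strength, because it is false. We show that AIC selection in a logistic model can make the true asymptotic variance exceed the reported one by an arbitrarily large factor. For regular parametric exposure models of fixed dimension, we then give short proofs of several corrected versions, all from one identity. The bound holds (a) for a prespecified submodel, and for the lasso or any other fixed convex penalty without refitting; (b) after AIC selection or 5% testing, if the optional coefficients have asymptotically uncorrelated estimators; and (c) for any information criterion with fixed penalties, conditionally on the selected model and its fit in the limit law.

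**Keywords:** Causal inference; Confounder selection; Lasso; Local misspecification; Model uncertainty; Propensity score.

## 1 Introduction

Analyses of observational studies often treat a fitted propensity score as if it were known. For a prespecified model fitted by maximum likelihood, this errs on the safe side: estimating the score cannot increase the asymptotic variance of the exposure effect estimator [1–3]. In practice the model is usually chosen from the data, and one would like the same protection to remain.

The main theoretical result of Vansteelandt, Bekaert and Claeskens [4, Section 2.6 and Appendix] says that it does, within the local misspecification framework of Hjort and Claeskens [5]. This article supplies no simpler proof of that statement in full, since the statement is false. It gives counterexamples, and short proofs of the statement under added conditions.

In Section 2.1 we state the claim, and in Section 2.2 we reduce it to an inequality for one normal vector. The case of a prespecified model then takes one line. In Section 2.3 we show that the inequality fails after selection, even with a single optional covariate. In Section 2.4 we prove it for convex penalties and for uncorrelated coefficient estimators, and in Section 2.5 we prove a conditional version for information criteria. Section 2.6 gives a widened confidence interval that allows for selection. The other claim of [4], on robustness when both working models are wrong, is correct. Section 3 obtains it from a finite-sample identity when the outcome model's error lies in the span of the balanced covariates. Proofs are in the Appendix.

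The hazards of inference after selection are well known [6], and Dukes and Vansteelandt [7] discuss them for propensity score variable selection. Kitagawa and Muris [8] study selection and averaging of weighting estimators in a closely related limit experiment. We know of no earlier counterexample to the variance bound of [4]. Other sources are credited where they are used.

## 2 Model uncertainty

### 2.1 The claim

We observe $n$ independent copies of an outcome $Y$, an exposure $A$ and covariates $L$. The laws of $L$ and of $Y$ given $(A,L)$ are fixed. The exposure has density $f(A|L;\alpha_n)$, where
$$\alpha_n=(\alpha_1^*,\ \alpha_2^*+\delta/\sqrt n),\qquad \alpha^*=(\alpha_1^*,\alpha_2^*).$$
The *wide* model leaves all parameters free. A submodel $S$ fixes some of the $q$ *optional* coefficients in $\alpha_2$ at their values in $\alpha_2^*$. The *narrow* model fixes all of them.

Given a fit $\tilde\alpha$, the estimator $\hat\tau$ of the scalar effect $\tau^*$ solves $\sum_iU_i(\tau,\tilde\alpha)=0$. The estimating function has mean zero at $\tau^*$ whenever it is evaluated at the true exposure parameter. For a binary exposure with propensity score $\pi=\pi(L;\alpha)$, the inverse probability weighted (IPW) estimator and the G-estimator (for a constant effect) use, respectively,
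$$U=\frac{AY}{\pi}-\frac{(1-A)Y}{1-\pi}-\tau,\qquad U=(A-\pi)(Y-\tau A).$$

Unmarked expectations of functions of the data are taken at $(\tau^*,\alpha^*)$. Let $s$ be the score for $\alpha$, and put
$$\psi=-U/E(\partial U/\partial\tau),\qquad V=E(\psi^2).$$
Then $V$ is the asymptotic variance when the propensity score is known. It is also the limit of the sandwich estimator $\hat V$ that treats the fitted score as known. Throughout Section 2 we assume the usual smoothness, moment and consistency conditions, listed as (R1)–(R4) in the Appendix.

The result of [4] is the following, where asymptotic variance means the variance of the limit law.

> **Claim.** If a submodel is selected from the data and fitted by maximum likelihood, then $\sqrt n(\hat\tau-\tau^*)$ has asymptotic variance at most $V$, whatever the value of $\delta$.

### 2.2 An exact variance formula

Make an affine change of parameters so that $\alpha^*=0$ and $E(ss')=I$. Each submodel $S$ is now a linear subspace, with orthogonal projection $P_S$, and $\alpha_n=\mu/\sqrt n$ for a fixed vector $\mu$. Put
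$$b=E(\psi s),\qquad \sigma^2=V-|b|^2,\qquad Z_n=\mu+n^{-1/2}\sum_is_i(\alpha_n).$$
Up to $o_p(1)$, $Z_n$ is $\sqrt n$ times the wide-model maximum likelihood estimator. We consider fits of the form
$$\sqrt n\,\tilde\alpha=t(Z_n)+o_p(1),\qquad t\text{ continuous almost everywhere}.\tag{1}$$

Maximum likelihood in submodel $S$ has $t(z)=P_Sz$. Selection followed by refitting has $t(z)=P_{\hat S(z)}z$. An *information criterion* minimizes the deviance plus a fixed penalty $\kappa_S$ over a given family of submodels, and corresponds to
$$\hat S(z)=\arg\min_S\{|z-P_Sz|^2+\kappa_S\}.\tag{2}$$
For AIC, $\kappa_S$ is twice the number of optional coefficients retained. These facts are verified in the Appendix.

**Theorem 1.** *Under (1), $\sqrt n(\hat\tau-\tau^*)$ converges in distribution to*
$$\Lambda=\sigma N+b'W,\qquad W=Z-t(Z),$$
*where $N\sim N(0,1)$ and $Z\sim N(\mu,I)$ are independent. In particular,*
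$$\operatorname{Var}(\Lambda)=V-|b|^2+\operatorname{Var}(b'W).\tag{3}$$

This is the familiar orthogonal decomposition underlying [1,5], written in terms of the residual $W$. No separate bias terms need to be carried. The Claim is equivalent to
$$\operatorname{Var}(b'W)\le|b|^2.\tag{4}$$
For a prespecified submodel the proof is immediate:
$$\operatorname{Var}(b'W)=|(I-P_S)b|^2\le|b|^2.$$

The derivation in [4] passes from individual submodels to the selected one by the Cauchy–Schwarz inequality. That step is valid for an average of the submodel estimators with non-random weights. Selection weights, however, depend on the same data as the estimators, and the step then fails.

### 2.3 Counterexamples

Let $L=(L_1,\dots,L_q)$ be bounded, with mean zero and identity covariance. It may consist of independent random signs, or of contrasts for a factor with $q+1$ levels. Let
$$\operatorname{logit}\pi(L;\alpha)=2\Big(\alpha_0+\sum_{j=1}^q\alpha_jL_j\Big),\qquad Y=L_1+\varepsilon,\tag{5}$$
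where $\varepsilon$ is standard normal and independent of $(A,L)$. The intercept is always retained. The true coefficient of $L_1$ is $\alpha_1=m/\sqrt n$, and all other coefficients are zero. The exposure has no effect.

For both the IPW estimator and the G-estimator, $\psi=2(2A-1)Y$ and $s=(2A-1)(1,L')'$. Writing $e_j$ for the coordinate vector of $\alpha_j$, we get $E(ss')=I$, $b=2e_1$ and
$$V=8,\qquad \Lambda=2N+2W_1,\qquad \operatorname{Var}(\Lambda)=4+4\operatorname{Var}(W_1).$$

**Theorem 2.** *The Claim fails in model (5), for both estimators, in each of the following cases.*

*(a) Let $q=1$ and $m=3$, and retain $L_1$ when its likelihood ratio statistic exceeds 9. Then $\operatorname{Var}(\Lambda)>9.5$.*

*(b) Let $q\ge18$, and let AIC choose between the narrow and wide models. Then for some $m$,*
$$\operatorname{Var}(\Lambda)>4+\big(\sqrt{q/2}-1\big)^2\ge 8.$$

*(c) Let $q\ge18$, and let AIC choose among all subsets of the covariates*
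$$\eta L_1+L_2+\dots+L_q,\quad L_2,\ \dots,\ L_q.$$
*Then the inequality in (b) holds for some $m$ and all sufficiently small $\eta>0$.*

*Moreover, for any fixed $z>0$, suitable choices of $q$, $m$ and $\eta$ in (b) and (c) make the limiting coverage of $\hat\tau\pm z(\hat V/n)^{1/2}$ arbitrarily small.*

The mechanism is simple. The confounder is omitted in about half of the samples, so the estimator jumps between a biased and an unbiased value. The jump contributes to the variance. The authors of [4] noted that bias might affect coverage, but it also invalidates the variance bound.

Discarding the bias terms does not rescue the Claim for arbitrary rules. Take $\delta=0$, $q=2$ and $Y=L_1+L_2+\varepsilon$ in (5), and select the subset that maximizes $|b'(I-P_S)Z|$. Then $b'W/2$ is whichever of $0,Z_1,Z_2,Z_1+Z_2$ is largest in absolute value. It has mean zero by symmetry. Its absolute value is at least $|Z_1+Z_2|$, and strictly larger when $Z_1Z_2<0$. Hence (4) fails although every submodel is correct.

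### 2.4 Conservative selection strategies

Let $\ell_n$ be the exposure log-likelihood.

**Theorem 3.** *For every $\delta$, $\operatorname{Var}(\Lambda)\le V$ in each of the following cases.*

*(a) The fit $\tilde\alpha$ maximizes $\ell_n(\alpha)-g(\sqrt n\,\alpha)$, where $g$ is a fixed, closed, proper convex function.*

*(b) The wide-model estimators of the optional coefficients are asymptotically uncorrelated. Each coefficient is retained when its wide-model Wald statistic exceeds a fixed $c\le2$ in absolute value, and the selected model is refitted by maximum likelihood.*

Part (a) covers the lasso, with penalty $\lambda\sqrt n\sum_j|\alpha_{2j}-\alpha_{2j}^*|$ in the original parameters and $\lambda$ fixed. It also covers ridge regression and the elastic net on the corresponding scale. The penalized fit itself must be used. The reason it works is that $z\mapsto z-t(z)$ is 1-Lipschitz [9], so there are no jumps. The limit of the penalized fit is that of Knight and Fu [10]. Combining such Lipschitz properties with Gaussian variance inequalities is familiar in regression; see, for example, [11].

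In the setting of part (b), all-subsets AIC corresponds to $c=\sqrt2$ and testing at the 5% level to $c=1.96$. The condition on correlations is automatic when $q=1$. Theorem 2(a) shows that some restriction on $c$ is needed, and Theorem 2(c) shows that the condition on correlations cannot simply be dropped.

### 2.5 A conditional bound for information criteria

A version of the Claim survives for all criteria (2), whatever the correlations between covariates.

**Theorem 4.** *Let $\hat S$ be given by (2). For every $\delta$, almost surely on $\{\hat S=S\}$,*
$$\operatorname{Var}(\Lambda\mid \hat S,\ P_{\hat S}Z)\le V-|P_Sb|^2\le V.$$

The middle expression is the asymptotic variance had $S$ been prespecified. It follows that
$$\operatorname{Var}(\Lambda)\le V+\operatorname{Var}\{E(\Lambda\mid\hat S,P_{\hat S}Z)\}.$$
Any excess over $V$ therefore comes from variation in the conditional bias.

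Restricting a normal vector to a convex set reduces its variance [12,13], a fact that Roth [14] applied to pre-tests. Conditioning on the fit of the selected model is a device from selective inference [15]. The two combine here because the selection event of (2), though generally not convex, becomes convex once the fit is held fixed.

### 2.6 Confidence intervals

The Cauchy–Schwarz inequality does give a statement for all fits (1), when applied as in Scheffé's method [16]. Let $G_n^2$ be twice the log-likelihood of the wide-model maximum likelihood fit minus twice that of $\tilde\alpha$.

**Theorem 5.** *Under (1), for every $\delta$ and $z>0$, the interval*
$$\hat\tau\pm\{\hat V(z^2+G_n^2)/n\}^{1/2}$$
*has limit inferior of coverage at least $P(|N|<z)$. For AIC over a family containing the wide model, with $q\ge1$, we also have $E(\Lambda^2)\le2qV$.*

The worst-case ratio $\operatorname{Var}(\Lambda)/V$ under AIC thus has order exactly $q$, by Theorems 2 and 5.

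## 3 Model misspecification

Section 3.2 of [4] shows that suitably fitted propensity scores protect against certain errors in both working models. The explanation is exact covariate balance, as also in [17,18], and it needs no asymptotic expansion.

Let $A$ be binary and $E(Y|A,L)=\omega^*(L)+\tau^*A$. Let $\hat\omega_0,\hat\omega_1$ be any outcome fits, taken as zero for the unaugmented estimators, and put $\Delta_a=\omega^*+\tau^*a-\hat\omega_a$. Let the propensity score fits $\hat\pi,\hat\pi_0,\hat\pi_1$ depend only on the sample's exposures and covariates. With $w_1=A/\hat\pi_1$ and $w_0=(1-A)/(1-\hat\pi_0)$, the estimators are
$$\hat\tau_{IPW}=\frac1n\sum_i\{w_1(Y-\hat\omega_1)-w_0(Y-\hat\omega_0)+\hat\omega_1-\hat\omega_0\}_i,$$
$$\hat\tau_G=\frac{\sum_i\{(A-\hat\pi)(Y-\hat\omega_0)\}_i}{\sum_i(1-\hat\pi_i)A_i},$$
with all denominators assumed nonzero.

**Proposition 6.** *Let $k(L)$ be a vector of functions. For $\hat\tau_{IPW}$, assume that $\Delta_0$ and $\Delta_1$ are linear in $k$ and that $\sum_i(w_{ai}-1)k(L_i)=0$ for $a=0,1$. For $\hat\tau_G$, assume that $\Delta_0$ is linear in $k$ and that $\sum_i(A_i-\hat\pi_i)k(L_i)=0$. Then in either case*
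$$\hat\tau-\tau^*=\sum_ia_i\{Y_i-E(Y_i|A_i,L_i)\},$$
*where the $a_i$ depend only on the exposures and covariates. The estimator is therefore unbiased given these. It is consistent if $\operatorname{Var}(Y|A,L)$ is bounded and $\sum_i a_i^2\to0$ in probability.*

The balance conditions are the stabilized equations of [4] and the logistic score equations, respectively. Neither working model needs to be correct.

## 4 Discussion

Estimating a propensity score removes variance $|b|^2$, and the residual of the fit puts back $\operatorname{Var}(b'W)$. Ignoring the fitting process is conservative exactly when the second quantity is at most the first. Selection followed by refitting can violate this, whereas a fixed convex penalty cannot.

Three limitations should be kept in mind. First, the dimension is fixed as $n$ grows. Second, Theorem 3(a) does not cover cross-validated penalties or refitting after the lasso. Third, a conservative variance does not imply valid coverage, since $\Lambda$ need not have mean zero. Of the positive results, only Theorem 5 concerns coverage, and its interval is never shorter than the naive one.

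## Appendix

### Regularity conditions

We assume the following in a neighbourhood of $(\tau^*,\alpha^*)$.

- **(R1)** The density $f(A|L;\alpha)$ is continuous in $\alpha$, and $U$ and $s$ are twice continuously differentiable. These two functions and their first two derivatives are bounded by a function $H$ of the data with $\sup_\alpha E_\alpha(H^3)<\infty$.
- **(R2)** $E_\alpha\{U(\tau^*,\alpha)\}=0$ and $E_\alpha\{s(\alpha)\}=0$, and both identities may be differentiated under the integral sign.
- **(R3)** $E(ss')$ is nonsingular, $E(\partial U/\partial\tau)\neq0$ and $V>0$.
- **(R4)** The estimators considered are consistent, and with probability tending to one they solve their defining equations or maximization problems.

By (R1), the relevant first and second moments under $\alpha_n$ converge to those under $\alpha^*$. The law of large numbers and Lyapunov's central limit theorem apply under $\alpha_n$, and $\hat V\to V$ in probability. Differentiating (R2) gives, in the standardized parameters,
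$$E(\partial s/\partial\alpha')=-I,\qquad E(\partial U/\partial\alpha)=-E(Us).$$

### The limit distribution

*Proof of Theorem 1.* Put $\psi(\alpha)=-U(\tau^*,\alpha)/E(\partial U/\partial\tau)$ and
$$R_n=n^{-1/2}\sum_i\{\psi_i(\alpha_n)-b's_i(\alpha_n)\}.$$
The variable $\psi-b's$ is uncorrelated with $s$ and has variance $\sigma^2$. Hence $(R_n,Z_n)$ converges in distribution to $(\sigma N,Z)$, with independent components. By (1), $\sqrt n\,\tilde\alpha=O_p(1)$. Expanding the estimating equation about $(\tau^*,\alpha_n)$ gives
$$\begin{aligned}\sqrt n(\hat\tau-\tau^*)&=n^{-1/2}\sum_i\psi_i(\alpha_n)-b'(\sqrt n\,\tilde\alpha-\mu)+o_p(1)\\&=R_n+b'\{Z_n-t(Z_n)\}+o_p(1).\end{aligned}$$
The continuous mapping theorem completes the proof. ∎

*Penalized fits and submodel fits satisfy (1).* For closed proper convex $g$, let $t(z)$ minimize $|z-u|^2/2+g(u)$ over $u$. It is characterized by $w(z):=z-t(z)\in\partial g\{t(z)\}$. Subgradients are monotone, so $\{t(z)-t(y)\}'\{w(z)-w(y)\}\ge0$. Therefore
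$$|t(z)-t(y)|^2+|w(z)-w(y)|^2\le|z-y|^2.\tag{6}$$

Let $\tilde\alpha$ maximize $\ell_n(\alpha)-g(\sqrt n\,\alpha)$, and put $t_n=\sqrt n\,\tilde\alpha$. The first-order condition and a Taylor expansion give
$$n^{-1/2}\sum_is_i(\tilde\alpha)=Z_n-t_n+r_n\in\partial g(t_n),\qquad |r_n|=o_p(1)\,|t_n-\mu|.$$
Thus $t_n=t(Z_n+r_n)$, and $|t_n-t(Z_n)|\le|r_n|$ by (6). Since $t(Z_n)=O_p(1)$, this forces $t_n=O_p(1)$ and $r_n=o_p(1)$, which proves (1). Taking $g=0$ on $S$ and $g=\infty$ elsewhere gives maximum likelihood in $S$, with $t=P_S$.

*Information criteria satisfy (1).* Uniformly over bounded $u$, Taylor's theorem gives
$$2\{\ell_n(u/\sqrt n)-\ell_n(\alpha_n)\}=|Z_n-\mu|^2-|Z_n-u|^2+o_p(1).\tag{7}$$
For any fit satisfying (1), it follows that
$$G_n^2=|Z_n-t(Z_n)|^2+o_p(1).\tag{8}$$
For distinct submodels $S$ and $T$, the quadratic form $|P_Sz|^2-|P_Tz|^2$ is nonzero. Ties in (2) therefore form a Lebesgue null set, outside which $\hat S$ is locally constant. By (8), the sample criterion selects $\hat S(Z_n)$ with probability tending to one.

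### Counterexamples

In model (5), conditions (R1)–(R3) hold with $H$ a multiple of $1+|Y|$. The submodel fits are consistent by (7) and concavity of the logistic log-likelihood. Both effect estimators solve equations linear in $\tau$, and are then consistent by the law of large numbers. So (R4) holds too. The intercept coordinate plays no part in selection, and below we write $Z=(Z_1,\dots,Z_q)\sim N(me_1,I)$.

*Proof of Theorem 2(a).* Here $W_1=Z_1\mathbf 1\{|Z_1|\le3\}$, with $Z_1=3+\xi$ and $\xi$ standard normal. The variable $(3+\xi)\mathbf 1\{\xi\le0\}$ has variance
$$\frac{11}4-\frac3{\sqrt{2\pi}}-\frac1{2\pi}=1.394\ldots$$
It differs from $W_1$ by $(3+\xi)\mathbf 1\{\xi<-6\}$, whose $L^2$ norm is below $0.001$. Hence $\operatorname{Var}(W_1)>1.39$ and $\operatorname{Var}(\Lambda)>9.5$. ∎

*Proof of Theorem 2(b).* We treat, more generally, $X=Z_1\mathbf 1_B$ with $B=\{Z_1^2<T\}$, where $T$ is a function of $Z_2,\dots,Z_q$ satisfying
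$$2q-\sum_{j\ge2}Z_j^2\le T\le2q.\tag{9}$$
In case (b), $W_1=X$ almost surely, with $T$ equal to the lower bound in (9).

Suppose $m^2\le q/2$. Then $|Z|^2$ has mean $q+m^2\le3q/2$ and variance $2q+4m^2\le4q$. Cantelli's inequality states that a variable with variance $v$ exceeds its mean by at least $a>0$ with probability at most $v/(v+a^2)$. It gives
$$P(B)\ge P(|Z|^2<2q)\ge\frac q{q+16}>\frac12.\tag{10}$$
Now $P(B)$ is continuous in $m$ and tends to zero as $m\to\infty$. We may therefore choose $m>\sqrt{q/2}$ with $P(B)=1/2$. For this $m$,
$$E(X)=\frac m2+E\{(Z_1-m)\mathbf 1_B\}\ge\frac m2-\frac1{\sqrt{2\pi}}>\frac{m-1}2.$$
By Cauchy–Schwarz, $\{E(X)\}^2\le E(X^2)P(B)=E(X^2)/2$. Hence
$$\operatorname{Var}(X)\ge\{E(X)\}^2>\tfrac14\big(\sqrt{q/2}-1\big)^2.\qquad∎$$

*Proof of Theorem 2(c).* The candidate covariates correspond to the directions $\eta e_1+e_2+\dots+e_q,\ e_2,\dots,e_q$. For $\eta>0$ they span $\mathbb R^q$. At $\eta=0$, every proper subset $S$ of them is still linearly independent and is orthogonal to $e_1$. As $\eta\to0$, therefore, $P_S$ converges to a projection $P_S^0$ with $P_S^0e_1=0$.

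Put $Z^0=Z-Z_1e_1$ and
$$T=2q-\min_{S\text{ proper}}\{|Z^0-P_S^0Z^0|^2+\kappa_S\}.$$
This satisfies (9), as the empty subset shows. The criterion (2) equals $2q$ for the wide model, and its minimum over proper subsets converges to $Z_1^2+2q-T$. Consequently $W_1\to X=Z_1\mathbf 1\{Z_1^2<T\}$ almost surely. Since $|W_1|\le|Z|$, the convergence also holds in $L^2$. The strict inequality just proved for $X$ thus holds for $W_1$ when $\eta$ is small. ∎

*Proof of the coverage statement.* Take $m=\sqrt{q/2}$. By (10),
$$P(|2N+2X|\le z\sqrt8)\le\frac{16}{q+16}+P(|2N+2Z_1|\le z\sqrt8),$$
which tends to zero as $q\to\infty$. The left side is the limiting coverage in case (b). In case (c) it is the limit of that coverage as $\eta\to0$. ∎

### Conservative selection strategies

*Proof of Theorem 3(a).* The Gaussian Poincaré inequality [19, Section 3.7] states that $\operatorname{Var}\{F(Z)\}\le K^2$ when $Z\sim N(\mu,I)$ and $F$ is $K$-Lipschitz. By (6), $b'w(z)$ is $|b|$-Lipschitz. This gives (4). ∎

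*Proof of Theorem 3(b).* Project the directions of the optional coefficients onto the orthogonal complement of the narrow model. Their Gram matrix is the inverse of the asymptotic covariance matrix of the wide-model estimator of $\alpha_2$, and so is diagonal. Take these directions, normalized, as coordinate axes. The Wald statistics converge jointly to the coordinates $Z_j$, and the remaining coordinates of $W$ vanish. The variables $W_j=Z_j\mathbf 1\{|Z_j|\le c\}$ are independent.

It thus suffices to prove $\operatorname{Var}(X)\le1$ for $X=Z\mathbf 1\{|Z|\le c\}$ with scalar $Z\sim N(m,1)$. By symmetry take $m\ge0$, and put $a=c/2\le1$.

If $m\le a$, then $|Z|>c$ implies $|Z-m|\ge m$. So $|X-m|\le|Z-m|$ always, and $E_m(X-m)^2\le1$.

If $m>a$, let $\varphi$ be the standard normal density and write
$$E_m(X-a)^2-a^2=\int_{-c}^cx(x-c)\varphi(x-m)\,dx.$$
We have $\varphi(x-m)=\rho\,e^{(m-a)x}\varphi(x-a)$ with $\rho=e^{(a^2-m^2)/2}\le1$. On $[-c,c]$, the factor $e^{(m-a)x}$ is at most 1 where $x(x-c)$ is positive, and at least 1 where it is negative. Using the first case at $m=a$, the integral is therefore at most
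$$\rho\{E_a(X-a)^2-a^2\}\le\rho(1-a^2)\le1-a^2.$$
Hence $E_m(X-a)^2\le1$. In both cases $\operatorname{Var}(X)\le1$. ∎

### The conditional bound and confidence intervals

*Proof of Theorem 4.* Fix $S$ and condition on $P_SZ=u$. The residual $W_S=(I-P_S)Z$ is independent of $P_SZ$, and is normal with identity covariance on $S^\perp$. Apart from ties, (2) selects $S$ exactly when $W_S$ belongs to
$$K=\{w\in S^\perp:\ |P_T(u+w)|^2-\kappa_T\le|u|^2-\kappa_S\ \text{ for all candidates }T\}.$$
This set is convex. Only values of $u$ with $P(W_S\in K)>0$ matter.

Put $v=(I-P_S)b$. Completing the square gives
$$\log E\big[e^{rv'(W_S-EW_S)}\mathbf 1_K(W_S)\big]=\tfrac12r^2|v|^2+\log P(W_S+rv\in K).$$
Prékopa's theorem [12] states that integrating a log-concave function over some of its arguments leaves a log-concave function of the others. The last term is therefore concave in $r$. Taking second derivatives at $r=0$ yields
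$$\operatorname{Var}(v'W_S\mid W_S\in K)\le|v|^2.$$
On $\{\hat S=S\}$ we have $\Lambda=\sigma N+v'W_S$, with $N$ independent of $Z$. Its conditional variance is thus at most $\sigma^2+|v|^2=V-|P_Sb|^2$. ∎

*Proof of Theorem 5.* Since $\sigma^2+|b|^2=V$, Cauchy–Schwarz gives
$$\Lambda^2\le V(N^2+|W|^2).$$
So $|N|<z$ implies $\Lambda^2<V(z^2+|W|^2)$. By Theorem 1 and (8), the triple $(\sqrt n(\hat\tau-\tau^*),G_n^2,\hat V)$ converges jointly to $(\Lambda,|W|^2,V)$. The portmanteau theorem for open sets gives the coverage bound.

For AIC, comparison with the wide model in (2) gives $|W|^2\le2q$. Therefore $E(\Lambda^2)\le\sigma^2+2q|b|^2\le2qV$. ∎

### Model misspecification

*Proof of Proposition 6.* Put $\epsilon=Y-\omega^*(L)-\tau^*A$. Substitution gives
$$\hat\tau_{IPW}-\tau^*=\frac1n\sum_i\{(w_1-1)\Delta_1-(w_0-1)\Delta_0+(w_1-w_0)\epsilon\}_i,$$
$$\hat\tau_G-\tau^*=\frac{\sum_i\{(A-\hat\pi)(\Delta_0+\epsilon)\}_i}{\sum_i(1-\hat\pi_i)A_i}.$$
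The balance conditions remove every sum involving $\Delta_0$ or $\Delta_1$, leaving the stated form. Given all exposures and covariates, the $\epsilon_i$ are independent with mean zero. Conditional unbiasedness follows, and Chebyshev's inequality gives consistency. ∎
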